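# Near-Optimal Influence Minimization via Node Blocking: A Parameterized Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

*Influence Minimization* (IMIN) asks for $k$ nodes whose blocking protects the largest expected number of users from misinformation that starts at a given seed set. Under the independent cascade model, blockers reinforce one another, so the objective is not submodular. Existing methods optimize submodular bounds and obtain ratios that depend on the data. In this paper, we give an approximation scheme for the objective itself.

Call a network $\gamma$-resistant if every non-seed node ignores all of its in-neighbors with probability at least $\gamma$. On every such network, we find $k$ blockers that achieve a $1-\epsilon$ fraction of the optimal decrease in spread and leave at most $1+\epsilon$ times the optimal residual spread. The running time is $(k/\gamma\epsilon)^{O(k)}\,\mathrm{poly}(n)$. Under the standard weighted cascade probabilities, both guarantees hold on all undirected graphs, and the second holds on all directed graphs. The scheme applies more generally to every monotone set function with a random background set.

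We also show that resistance cannot be dropped: on general networks, no constant ratio is achievable in fixed-parameter time unless FPT = W[1]. Under the Exponential Time Hypothesis, the exponents of $1/\gamma$ and $1/\epsilon$ are optimal up to constant factors.

## 1 Introduction

A false claim posted on an online social network can reach a large audience before anyone corrects it. One response is to suspend a few accounts through which it is likely to travel. *Influence Minimization* (IMIN) via node blocking [21, 22] models this choice. The input is a network, a seed set $S$ and a budget $k$, and the task is to block $k$ nodes so that the expected spread of $S$ falls as much as possible.

The main difficulty is what Wang et al. [19] call the *combination effect*. A user who is reached along several routes is protected only when all of them are cut. A set of blockers can therefore be valuable although none of its members is valuable alone. Greedy methods [21, 22] can miss such sets entirely, and their ratio tends to zero with the size of the network even for $k=2$.

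SandIMIN [19] avoids this difficulty through the Sandwich framework [13]. It maximizes a submodular lower bound, which discards the combination effect, and a submodular upper bound, which overstates it. Later work tightens the bounds and samples them much faster [3, 5, 20]. However, the resulting ratios depend on how close the bounds happen to be, and extra running time does not close the gap. To our knowledge, the only known way to guarantee a ratio near one is to examine all of the roughly $n^k$ blocker sets.

In this paper, we compute the combination effect instead of discarding it. Suppose that each node has probability at least $\gamma$ of ignoring all of its in-neighbors. The diffusion then blocks a random set of nodes by itself, so the objective is a smoothed version of another monotone function. We show that smoothing makes the combination effect sparse. For any group of blockers, there is a short list of sets such that the gain of the group is almost unaffected by further blockers, unless they contain a listed set. The list can be found by sampling. An exchange argument then reduces the search to a tree whose size, for fixed $k$, $\gamma$ and $\epsilon$, is polylogarithmic in $n$. Our contributions are as follows.

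- We give a $(1-\epsilon)$-approximation for IMIN on every $\gamma$-resistant network, in time $(k/\gamma\epsilon)^{O(k)}\mathrm{poly}(n)$ and with no extra budget (Theorem 3.1). The topology is arbitrary, and cascades may be supercritical. To our knowledge, this is the first parameterized approximation scheme for the problem.
- We obtain it from a theorem about arbitrary monotone set functions (Theorem 3.2). This theorem also covers edge blocking and non-submodular seed selection with spontaneous adoption.
- We determine when such schemes exist under the weighted cascade probabilities used in the experiments of [5, 19] (Theorems 5.3 and 6.2).
- We prove that without resistance, it is W[1]-hard even to tell whether $k$ blockers can remove almost all of the spread or almost none of it (Theorem 6.1).

These results are theoretical. Super-polynomial dependence on $k$ is unavoidable unless P = NP, and we have not optimized the polynomial factor, which is large.

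*All proofs are given in the appendix.*

## 2 Preliminaries

This section defines the problem and reviews the existing approaches.

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple directed graph on $n$ nodes, with a rational probability $p(u,v)$ on each edge. Let $S\subseteq V$ be a nonempty seed set. Table 1 collects the notation.

**Table 1: Frequently used notations**

| Notation | Description |
|---|---|
| $\sigma(B)$, $D_S(B)$ | residual and decreased spread after blocking $B$ |
| $B^*$, $\mathrm{OPT}$ | an optimal blocker set, and $D_S(B^*)$ |
| $U$, $N$ | a ground set of candidates, and its size |
| $Z$ | a random subset of $U$ with density $\gamma$ |
| $\bar g(T)$ | the smoothed function $\mathbb E[g(Z\cup T)]$ |
| $\hat g(A)$ | the Fourier coefficient of $g$ at $A$ |

**Diffusion model.** We use the live-edge form of the *independent cascade* (IC) model [10]. A realization $\phi$ keeps each edge $\langle u,v\rangle$ independently with probability $p(u,v)$. The active nodes are those reachable from $S$, and $I_\phi(S)$ is their number. In the *weighted cascade* (WC) model, $p(u,v)$ is the reciprocal of the in-degree of $v$. An undirected edge stands for two opposite directed edges.

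**Problem statement.** For $B\subseteq V\setminus S$, the *residual spread* is $\sigma(B)=\mathbb E[I_{\phi-B}(S)]$, and the *decreased spread* is $D_S(B)=\sigma(\emptyset)-\sigma(B)$. Given $k\ge1$, IMIN asks for a set $B^*$ of at most $k$ nodes that maximizes $D_S$, or equivalently minimizes $\sigma$. Approximating one of these quantities does not approximate the other, so we ask for both.

**Definition 2.1 ($\epsilon$-Optimal Set).** A set $B$ of at most $k$ blockers is *$\epsilon$-optimal* if
$$D_S(B)\ge(1-\epsilon)D_S(B^*)\quad\text{and}\quad\sigma(B)\le(1+\epsilon)\sigma(B^*).$$
Equivalently, $\sigma(B)-\sigma(B^*)\le\epsilon\min\{\mathrm{OPT},\sigma(B^*)\}$.

**Definition 2.2 (Resistance).** The *resistance* of a node $v$ is $\prod_{\langle u,v\rangle\in E}(1-p(u,v))$. A network is *$\gamma$-resistant* if every non-seed node has resistance at least $\gamma$.

This condition is familiar from the learning of IC models [24], and it is a form of the finite-energy property in percolation. Under WC, every node of in-degree $d\ge2$ has resistance $(1-1/d)^d\ge1/4$, however large $d$ is.

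Throughout, $\gamma,\epsilon,\delta,\tau\in(0,1/2]$. We write $\mathrm{poly}(n)$ for a polynomial in the input length whose degree does not depend on $k$, $\gamma$ or $\epsilon$.

### 2.2 Existing Solutions Revisited

**Greedy selection.** The methods of [21, 22] repeatedly add the blocker with the largest marginal gain. Xie et al. [22] obtain all marginal gains at once from the dominator trees of sampled realizations.

**The Sandwich approach.** SandIMIN [19] uses submodular functions $D^L\le D_S\le D^U$. The lower bound counts a node if a single blocker lies on all of its live paths from $S$. The upper bound counts it if an active blocker can reach it. Up to estimation error, the resulting ratio is $1-1/e$ times a factor that measures the tightness of one bound on the given input.

**Limitations.** Neither approach searches for blockers that are useful only together. We therefore need a way to find such groups without enumerating them.

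## 3 Smoothing Strategy

Section 3.1 states the main result and the general theorem behind it. Section 3.2 connects the two.

### 3.1 Overview

**Theorem 3.1.** *On a $\gamma$-resistant network, an $\epsilon$-optimal blocker set can be computed with probability at least $1-\delta$ in time*
$$(k/\gamma\epsilon)^{O(k)}\,\mathrm{poly}(n)\log(1/\delta).$$

In particular, the time is polynomial when $k=O(\log n/\log\log n)$ and $\gamma,\epsilon\ge1/\mathrm{polylog}(n)$.

To state the general theorem, let $U=\{1,\dots,N\}$, and let $Z\subseteq U$ contain each element independently with probability $\gamma$. For $g:2^U\to[0,1]$, define
$$\bar g(T)=\mathbb E[g(Z\cup T)].$$
An *oracle* for $g$ answers a query $X$ with a fresh random number in $[-1,1]$ whose mean is $g(X)$.

**Theorem 3.2.** *Let $f:2^U\to[0,1]$ be non-increasing and given by an oracle. Put $F=\bar f$ and $D(B)=F(\emptyset)-F(B)$. Let $B^\circ$ minimize $F$ over sets of size at most $k$. With probability at least $1-\delta$, one can find a set $B$ with $|B|\le k$ and*
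$$F(B)-F(B^\circ)\le\epsilon\,\max\bigl\{\tau,\ \min\{D(B^\circ),F(B^\circ)\}\bigr\},$$
*using $(k/\gamma\epsilon)^{O(k)}(N/\tau)^{O(1)}\log(1/\delta)$ oracle calls and arithmetic operations.*

The only structural assumption on $f$ is monotonicity. The parameter $\tau$ is a precision floor, below which we do not try to distinguish values by sampling. We assume $k\le N$, since otherwise $U$ itself is optimal.

**Roadmap.** Section 4 shows that few sets can change the mean of a nonnegative smoothed function, and explains how to find them. Section 5 applies this to marginal gains and selects the blockers. Section 6 gives the lower bounds.

### 3.2 IMIN as a Smoothed Function

A node with no live incoming edge behaves as if it were blocked. We separate this part of the randomness and let $Z$ represent it. We also condition on the cascade leaving $S$, so that very small edge probabilities do not increase the sample size. We may assume $\mathrm{OPT}>0$, which holds exactly when some edge of positive probability leaves $S$.

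**Lemma 3.3.** *Let $U$ be a set of non-seed nodes with resistance at least $\gamma$. There are a number $\rho\in(0,1]$ and a non-increasing function $f:2^U\to[0,1]$ with a polynomial-time oracle such that*
$$\sigma(B)=|S|+\rho n\,\bar f(B)\ \text{ for all }B\subseteq U,\qquad\text{and}\qquad\mathrm{OPT}\ge\frac{\rho}{2n}.$$

Apply Theorem 3.2 to this $f$ with $\tau=1/(2n^2)$, and multiply its conclusion by $\rho n$. We have $\rho n\tau\le\min\{\mathrm{OPT},1\}$, $\rho nD(B^\circ)\le\mathrm{OPT}$, and $\sigma(B^\circ)\ge\max\{1,\rho nF(B^\circ)\}$. Hence the returned set satisfies
$$\sigma(B)-\sigma(B^\circ)\le\epsilon\min\{\mathrm{OPT},\sigma(B^\circ)\},\tag{1}$$
where $B^\circ$ is a best blocker set inside $U$. Taking $U=V\setminus S$ gives Theorem 3.1.

## 4 Combination Effect Estimation

For Sections 4 and 5, fix
$$\eta=\frac{\epsilon}{6k},\qquad L=2+\ln\frac1\tau,\qquad\Delta=\frac{60k^2L}{\gamma^2\eta^2}.$$

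### 4.1 Sparsity of the Combination Effect

**Definition 4.1 (Combination List).** A *combination list* for $g:2^U\to[0,1]$ is a family of nonempty subsets of $U$ with two properties.

1. For each $r$, it has at most $\Delta^r$ members of size $r$.
2. If $|T|\le k$ and $T$ contains no member of the family, then
$$|\bar g(T)-\bar g(\emptyset)|\le2\eta\max\{\bar g(\emptyset),\tau\}.$$

The error is relative to the mean of $g$, while $\Delta$ depends only logarithmically on $1/\tau$ and not at all on $N$. Both features matter, because the gain of a blocker may be tiny compared with the spread.

**Example.** A seed points to nodes $v,u_1,\dots,u_d$. For each $i$, there are $M$ further nodes whose in-neighbors are $v$ and $u_i$. All edges have probability $1-\theta$. Put $q=(1-\theta)^2$. Blocking $u_i$ raises the gain of $v$ by $Mq^2$. If $\theta=0$, then $v$ alone protects only itself, and all $d$ partners matter. If $\theta>0$, then $v$ alone already protects at least $dMq(1-q)$ nodes. A partner can then raise this gain by a fraction $\eta$ only when $d\le1/(\eta\theta)$.

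To show that this behavior is universal, we use the orthonormal Fourier basis
$$\chi_A(Z)=\prod_{a\in A}\frac{\mathbf 1[a\in Z]-\gamma}{\sqrt{\gamma(1-\gamma)}},\qquad\hat g(A)=\mathbb E[g(Z)\chi_A(Z)].$$

**Lemma 4.2.** *Let $g:2^U\to[0,1]$ and $\mu\ge\max\{\bar g(\emptyset),\tau\}$. For every $T\subseteq U$ and $r\ge1$,*
$$\bar g(T)=\sum_{A\subseteq T}\Bigl(\frac{1-\gamma}{\gamma}\Bigr)^{|A|/2}\hat g(A),\tag{2}$$
$$\sum_{|A|=r}\hat g(A)^2\le e^2\mu^2(L/\gamma)^r.\tag{3}$$

Eq. (2) identifies $\hat g(A)$, up to scaling, with the joint effect of the elements of $A$. Eq. (3) says that few such effects are large. It is a standard level-$r$ inequality [9, 15].

### 4.2 Finding the Combinations

A set can have a large coefficient even when none of its proper nonempty subsets does. We therefore cannot grow sets by their own coefficients. Instead, we use the prefix search of Goldreich and Levin [8] and Kushilevitz and Mansour [12]. For $A\subseteq[i]=\{1,\dots,i\}$, let
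$$W_i(A)=\sum_{A':\,A'\cap[i]=A}\hat g(A')^2.$$
This quantity can be estimated from pairs of correlated oracle calls.

**Algorithm 1: CombList$(g)$**

1. Compute an estimate $\tilde m$ of $\bar g(\emptyset)$ within $\tau/2$. Set $\mu\leftarrow\max\{\tilde m+\tau/2,\tau\}$.
2. Set $t_r\leftarrow\eta^2\mu^2(\gamma/4k^2)^r$ for $1\le r\le k$, and $\mathcal P\leftarrow\{\emptyset\}$.
3. For $i=1,\dots,N$:
   - Form the sets $A$ and $A\cup\{i\}$, for $A\in\mathcal P$, that have size at most $k$.
   - Estimate $W_i$ on each of them within $t_k/4$.
   - Let $\mathcal P$ consist of those whose estimate is at least $3t_k/4$.
4. Return the nonempty $A\in\mathcal P$ whose last estimate is at least $3t_{|A|}/4$.

**Lemma 4.3.** *With probability at least $1-\delta$, CombList returns a combination list for $g$. It uses $(k/\gamma\epsilon)^{O(k)}(N/\tau)^{O(1)}\log(1/\delta)$ oracle calls and operations.*

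## 5 Blocker Set Selection

Section 5.1 gives the algorithm for Theorem 3.2. Sections 5.2 and 5.3 apply it to the WC model and to other interventions.

### 5.1 Search by Cluster Exchange

Write $D(C\mid K)=F(K)-F(K\cup C)$ for the marginal gain of $C$. Define
$$f_K(X)=f(X\cup K),\qquad g_{K,C}(X)=f(X\cup K)-f(X\cup K\cup C).$$
Both functions have oracles. Both take values in $[0,1]$, because $f$ is non-increasing. Their smoothed versions are
$$\bar f_K(T)=F(K\cup T),\qquad\bar g_{K,C}(T)=D(C\mid K\cup T).\tag{4}$$

The algorithm explores a tree of partial solutions $K$. At each one, it grows *clusters* by starting from a single element and repeatedly adding a listed set. It then retains only the best cluster of each size.

**Algorithm 2: Search$(K)$**

1. Record $K$. If $|K|=k$, return.
2. Declare every singleton of $U\setminus K$ a cluster.
3. While some cluster $C$ is unprocessed, compute $\mathcal H_C\leftarrow\text{CombList}(g_{K,C})$. Declare $C\cup A$ a cluster for each $A\in\mathcal H_C$ that is disjoint from $K\cup C$ and satisfies $|K\cup C\cup A|\le k$.
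4. Estimate $D(C\mid K)$ within $\eta\tau/2$ for every cluster. For each size $j$ that occurs, let $C_j$ be a cluster of size $j$ with the largest estimate.
5. Let $\mathcal B$ consist of the sets $C_j$, the members of the lists $\mathcal H_{C_j}$, and the members of $\text{CombList}(f_K)$.
6. Call Search$(K\cup A)$ for each $A\in\mathcal B$ that is disjoint from $K$ and satisfies $|K\cup A|\le k$.

We run Search$(\emptyset)$, estimate $F$ within $\eta\tau/2$ on every recorded set, and output a set with the smallest estimate.

*Bounding the loss in decreased spread.* An optimal completion of $K$ contains a cluster whose gain hardly depends on the rest of the completion. We try to replace it with the best cluster of the same size. If the replacement causes a noticeable loss, the rest of the completion must contain a set listed for that best cluster, and the algorithm branches on this set instead. Let
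$$\mathrm{val}(K)=\max\{D(B):K\subseteq B\subseteq U,\ |B|\le k\},\qquad\Lambda=\max\{D(B^\circ),\tau\}.$$
The next two lemmas assume that all lists and estimates are correct.

**Lemma 5.1.** *Every call Search$(K)$ with $|K|<k$ has a child Search$(K')$ with $\mathrm{val}(K')\ge\mathrm{val}(K)-5\eta\Lambda$.*

*Bounding the residual spread.* When $F(B^\circ)$ is much smaller than $D(B^\circ)$, the loss from an exchange is too large. The lists for $f_K$ handle this case without exchanges.

**Lemma 5.2.** *Some recorded set $K$ satisfies $F(K)-F(B^\circ)\le3\eta\max\{F(B^\circ),\tau\}$.*

**Putting together.** The tree has depth at most $k$, and at most $(3k\Delta)^r$ children of any node add $r$ elements. It therefore has at most $(6k\Delta)^k$ nodes. The output is almost as good as every recorded set, so it inherits both guarantees. This yields Theorem 3.2.

### 5.2 The Weighted Cascade Model

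Under WC, only nodes of in-degree one lack resistance. Such a node never needs to be blocked if its in-neighbor can be blocked instead. This leaves the *captive* nodes, namely the non-seed nodes whose only in-neighbor is a seed. Let $h$ be the number of captive nodes that have an out-neighbor outside $S$. In an undirected graph, $h=0$.

**Theorem 5.3.** *Under the WC model, each of the following can be computed with probability at least $1-\delta$.*

1. *On any directed graph, at most $k$ blockers with $\sigma(B)\le(1+\epsilon)\sigma(B^*)$, in time $(k/\epsilon)^{O(k)}\mathrm{poly}(n)\log(1/\delta)$.*
2. *An $\epsilon$-optimal set, in time $((h+1)k/\epsilon)^{O(k)}\mathrm{poly}(n)\log(1/\delta)$.*

Theorem 6.2 shows that the dependence on $h$ in the second part is necessary.

### 5.3 Other Interventions

**Corollary 5.4.** *Fix $c>0$. In each setting below, a randomized algorithm running in time $(k/\gamma\epsilon)^{O(k)}\mathrm{poly}(n)$ finds, with high probability, a solution whose gain is at least $1-\epsilon$ times the optimal gain, minus $n^{-c}$.*

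1. *Blocking $k$ edges of any IC network whose probabilities are at most $1-\gamma$. The residual spread is also within a factor $1+\epsilon$ of optimal.*
2. *Choosing $k$ seeds in any monotone diffusion model that can be simulated in polynomial time, when each node also becomes a seed independently with probability $\gamma$. Here the gain is the increase in expected spread.*

The first part places no bound on degrees. The second includes threshold models, which without spontaneous adoption are strongly inapproximable in fixed-parameter time [2].

## 6 Hardness Results

**Networks without resistance.** On general networks, the approximation scheme cannot be replaced even by a constant ratio.

**Theorem 6.1.** *For every fixed $\beta\in(0,1/2)$, it is W[1]-hard with parameter $k$ to distinguish IC instances with $\mathrm{OPT}\ge(1-\beta)\sigma(\emptyset)$ from those with $\mathrm{OPT}\le\beta\,\sigma(\emptyset)$. Unless FPT = W[1], no algorithm with running time $u(k)\,\mathrm{poly}(n)$, for a computable function $u$, approximates either $D_S$ or $\sigma$ within a constant factor.*

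**The running time.** The next theorem concerns the parameters of our bounds. Here ETH denotes the Exponential Time Hypothesis for randomized algorithms, and $u$ is any computable function.

**Theorem 6.2.** *For some constant $\epsilon>0$, finding an $\epsilon$-optimal set is NP-hard on $1/16$-resistant networks. Under ETH, no algorithm achieves $D_S(B)\ge(1-\epsilon)\mathrm{OPT}$ in time*

1. *$u(k)\,\epsilon^{-o(k)}\,\mathrm{poly}(n)$ on $1/4$-resistant networks;*
2. *$u(k,\epsilon)\,\gamma^{-o(k)}\,\mathrm{poly}(n)$ on $\gamma$-resistant networks; or*
3. *$u(k,\epsilon)\,(h+1)^{o(k)}\,\mathrm{poly}(n)$ on directed WC networks.*

## 7 Related Work

**Influence minimization.** Node blocking under IC was introduced in [21]. Xie et al. [22] studied its hardness and introduced dominator-tree estimation. Our starting point is SandIMIN [19], which identified the combination effect as the obstacle and gave a data-dependent guarantee. Subsequent work adds deadlines and a tighter upper bound [20], improves sampling and certification [3], and introduces reverse sampling with a revised analysis of the final selection step [5]. Srivastava and Teng [18] analyze greedy immunization in terms of parameters of the instance. Babay et al. [1] give approximations with extra budget for particular classes of networks. Under the linear threshold model the objective is submodular, and greedy selection achieves $1-1/e-\epsilon$ [11, 23].

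**Parameterized approximation and Fourier analysis.** Parameterized approximation schemes are known for partial vertex cover [14] and for coverage with bounded frequencies [17]. Our exchange step follows the same principle: a best element can be substituted unless it interacts with the optimum. Feige and Izsak [7] study set functions in which a bound on such interactions is assumed. In our setting, an approximate bound is a consequence of smoothing. The level-$r$ inequality [9, 15] and the search for large coefficients [8, 12] are classical. Our contribution is to apply them to marginal gains and combine them with cluster exchange, which gives a relative guarantee for an arbitrary monotone function.

## 8 Conclusion

We have shown that the combination effect in IMIN can be optimized directly whenever each node has some chance of ignoring its neighbors. The resulting scheme approximates the decreased and residual spread simultaneously, and the degree of its polynomial does not depend on the budget. Without this condition, constant ratios are impossible in fixed-parameter time unless FPT = W[1]. Two questions remain open. Can dominator trees bring the dependence on the network size close to linear? Can the factor $k^{O(k)}$ be reduced to $2^{O(k)}$ for fixed $\gamma$ and $\epsilon$?

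## References

[1] A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, A. Vullikanti. Controlling epidemic spread using probabilistic diffusion models on networks. *AISTATS*, 2022.

[2] C. Bazgan, M. Chopin, A. Nichterlein, F. Sikora. Parameterized approximability of maximizing the spread of influence in networks. *J. Discrete Algorithms*, 2014.

[3] J. Chen, J. Wang. Efficient influence minimization via source-integrated sampling. arXiv:2611.15949.

[4] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.

[5] X. Chen. Influence minimization made simple. arXiv:2612.45067.

[6] M. Chlebík, J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theor. Comput. Sci.*, 2006.

[7] U. Feige, R. Izsak. Welfare maximization and the supermodular degree. *ITCS*, 2013.

[8] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

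[9] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[10] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[11] E. Khalil, B. Dilkina, L. Song. Scalable diffusion-aware optimization of network topology. *KDD*, 2014.

[12] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[13] W. Lu, W. Chen, L. Lakshmanan. From competition to complementarity: comparative influence diffusion and maximization. *PVLDB*, 2015.

[14] D. Marx. Parameterized complexity and approximation algorithms. *Comput. J.*, 2008.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] M. Pilipczuk, M. Wahlström. Directed multicut is W[1]-hard, even for four terminal pairs. *ACM Trans. Comput. Theory*, 2018.

[17] P. Skowron, P. Faliszewski. Chamberlin–Courant rule with approval ballots: approximating the MaxCover problem with bounded frequencies in FPT time. *JAIR*, 2017.

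[18] A. Srivastava, S.-H. Teng. Overcoming non-submodularity: towards constant approximation for network immunization. arXiv:2410.19205.

[19] J. Wang, Y. Wu, X. Wang, Y. Zhang, L. Qin, W. Zhang, X. Lin. Efficient influence minimization via node blocking. *PVLDB* 17(10), 2024.

[20] J. Wang et al. Time-critical influence minimization via node blocking. *SIGMOD*, 2026.

[21] S. Wang, X. Zhao, Y. Chen, Z. Li, K. Zhang, J. Xia. Negative influence minimizing by blocking nodes in social networks. *AAAI (Late-Breaking Developments)*, 2013.

[22] J. Xie, F. Zhang, K. Wang, X. Lin, W. Zhang. Minimizing the influence of misinformation via vertex blocking. *ICDE*, 2023.

[23] J. Xie, F. Zhang, K. Wang, J. Liu, X. Lin, W. Zhang. Influence minimization via blocking strategies. *INFORMS J. Comput.*; arXiv:2312.17488.

[24] Z. Zhang, W. Chen, X. Sun, J. Zhang. Online influence maximization with node-level feedback using standard offline oracles. *AAAI*, 2022.

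## Appendix

**Proof of Lemma 3.3.** Delete all edges into $S$, as they do not affect the spread. For $v\notin S$, let $X_v$ be its set of live incoming edges. These sets are independent. For $v\in U$, define
$$\nu_v(X)=\frac{\Pr[X_v=X]-\gamma\,\mathbf 1[X=\emptyset]}{1-\gamma}.$$
This is a probability distribution because $\Pr[X_v=\emptyset]\ge\gamma$. For the other nodes, let $\nu_v$ be the law of $X_v$.

Draw a graph $\psi$ from $\prod_v\nu_v$, independently of $Z$. Deleting from $\psi$ the edges that enter $Z$ produces an IC realization. Hence $\sigma(B)=\mathbb E[I_{\psi-(Z\cup B)}(S)]$.

Let $\mathcal A$ be the event that $\psi$ has an edge leaving $S$, and let $\rho=\Pr[\mathcal A]>0$. Put
$$f(X)=\frac1n\,\mathbb E\bigl[I_{\psi-X}(S)-|S|\ \big|\ \mathcal A\bigr].$$
This function is non-increasing and takes values in $[0,1]$. Outside $\mathcal A$ only the seeds are active, so $\sigma(B)=|S|+\rho n\bar f(B)$.

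To implement the oracle, we sample $\psi$ conditioned on $\mathcal A$ one edge at a time. The probability of any partial assignment of edge states is a product over nodes of explicit rational numbers. So is the probability of that assignment together with the absence of all edges leaving $S$. Subtracting gives all the required conditional probabilities in polynomial time.

Finally, by the union bound, some node $v$ receives an edge from $S$ in $\psi$ with probability at least $\rho/n$. This node is active with probability at least $(1-\gamma)\rho/n$. Therefore $\mathrm{OPT}\ge D_S(\{v\})\ge\rho/(2n)$. ∎

**Proof of Lemma 4.2.** If $A\not\subseteq T$, then $\chi_A(Z\cup T)$ has an independent factor of mean zero. If $A\subseteq T$, it equals $((1-\gamma)/\gamma)^{|A|/2}$. Substituting into $g=\sum_A\hat g(A)\chi_A$ proves Eq. (2).

For Eq. (3), we use the hypercontractive inequality [15, Theorem 10.21]: if $\gamma\le1/2$, $L>2$, and $w$ is a linear combination of functions $\chi_A$ with $|A|\le r$, then
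$$\|w\|_L\le\bigl(\sqrt{L-1}\,\gamma^{1/L-1/2}\bigr)^r\|w\|_2.$$
The factor on the right is at most $(L/\gamma)^{r/2}$.

Take $w=\sum_{|A|=r}\hat g(A)\chi_A$, and let $L'=L/(L-1)$. Since $0\le g\le1$,
$$\|g\|_{L'}\le(\mathbb E g)^{1/L'}\le\mu^{1-1/L}\le\mu\,\tau^{-1/L}\le e\mu.$$
By Hölder's inequality,
$$\|w\|_2^2=\mathbb E[gw]\le e\mu\,(L/\gamma)^{r/2}\|w\|_2.$$
As $\|w\|_2^2=\sum_{|A|=r}\hat g(A)^2$, Eq. (3) follows. ∎

**Proof of Lemma 4.3.** First suppose that all estimates have the stated accuracy. Then
$$\max\{\bar g(\emptyset),\tau\}\le\mu\le2\max\{\bar g(\emptyset),\tau\}.$$

*Property 1.* Since $W_N(A)=\hat g(A)^2$ and $t_k\le t_r$, every returned set of size $r$ has $\hat g(A)^2\ge t_r/2$. By Eq. (3), the number of such sets is at most
$$\frac{2e^2\mu^2(L/\gamma)^r}{t_r}=\frac{2e^2}{\eta^2}\Bigl(\frac{4k^2L}{\gamma^2}\Bigr)^r\le\Delta^r.$$

*Property 2.* Let $1\le|A|\le k$ and $\hat g(A)^2\ge t_{|A|}$. Every prefix satisfies $W_i(A\cap[i])\ge t_{|A|}\ge t_k$. Thus all prefixes survive, and $A$ is returned.

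Now let $|T|\le k$, and suppose that $T$ contains no returned set. Every nonempty $A\subseteq T$ then has $|\hat g(A)|<\eta\mu(\sqrt\gamma/2k)^{|A|}$. By Eq. (2),
$$|\bar g(T)-\bar g(\emptyset)|\le\eta\mu\sum_{r=1}^k\binom kr(2k)^{-r}\le\eta\mu(e^{1/2}-1)\le2\eta\max\{\bar g(\emptyset),\tau\}.$$

*Cost.* Parseval's identity gives $\sum_{A\subseteq[i]}W_i(A)=\mathbb E[g^2]\le1$. Each retained set has $W_i(A)\ge t_k/2$, so $|\mathcal P|\le2/t_k$. If inaccurate estimates cause this bound or Property 1 to fail, we stop and return the empty list. Hence there are always $O(N/t_k)$ estimates.

To estimate $W_i(A)$, draw $Z$ and $Z'$ of density $\gamma$ that are independent inside $[i]$ and equal outside it. Conditioned on their common part $z$, the mean of $g(Z)\chi_A(Z)$ is
$$\sum_{A''\subseteq U\setminus[i]}\hat g(A\cup A'')\chi_{A''}(z).$$
Squaring and averaging over $z$ gives
$$W_i(A)=\mathbb E[g(Z)g(Z')\chi_A(Z)\chi_A(Z')].$$
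Two independent oracle calls therefore give an unbiased estimator of absolute value at most $\gamma^{-k}$. By Hoeffding's inequality and a union bound, $O(\gamma^{-2k}t_k^{-2}\log(N/t_k\delta))$ samples per estimate suffice. Step 1 needs $O(\tau^{-2}\log(1/\delta))$ samples. The stated cost follows from $t_k\ge\eta^2\tau^2(\gamma/4k^2)^k$. ∎

**Proof of Lemma 5.1.** By monotonicity, there is a set $T$ disjoint from $K$ with $|K\cup T|=k$ and $D(K\cup T)=\mathrm{val}(K)$.

Start with any singleton $C\subseteq T$. While $T\setminus C$ contains a member of $\mathcal H_C$, add that member to $C$. Every set obtained is a cluster. When the process stops, the remainder $R=T\setminus C$ contains no member of $\mathcal H_C$.

Every cluster $C'$ satisfies $D(C'\mid K)\le D(K\cup C')\le\Lambda$. Definition 4.1 and Eq. (4) therefore give
$$D(C\mid K\cup R)\le D(C\mid K)+2\eta\Lambda.\tag{5}$$

Let $j=|C|$. If $R$ contains some $A\in\mathcal H_{C_j}$, then $K\cup A$ is a child contained in $K\cup T$, and its value equals $\mathrm{val}(K)$.

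Otherwise, Definition 4.1 applies to $g_{K,C_j}$ and $R$. Together with the choice of $C_j$ and Eq. (5), it yields
$$\begin{aligned}D(C_j\mid K\cup R)&\ge D(C_j\mid K)-2\eta\Lambda\\&\ge D(C\mid K)-3\eta\Lambda\\&\ge D(C\mid K\cup R)-5\eta\Lambda.\end{aligned}$$
Adding $D(K\cup R)$ to both sides gives $D(K\cup R\cup C_j)\ge\mathrm{val}(K)-5\eta\Lambda$. The set on the left has at most $k$ elements and contains the child $K\cup C_j$. ∎

**Proof of Lemma 5.2.** Start at $K=\emptyset$. While $B^\circ\setminus K$ contains a member $A$ of the list for $f_K$, move to the child $K\cup A$. We end at a recorded set $K\subseteq B^\circ$. Either $K=B^\circ$, or Definition 4.1 and Eq. (4) give
$$F(K)-F(B^\circ)\le2\eta\max\{F(K),\tau\}.$$
If $F(K)\le\tau$, the claim follows. Otherwise the difference is at most $\frac{2\eta}{1-2\eta}F(B^\circ)\le3\eta F(B^\circ)$, since $\eta\le1/6$. ∎

**Proof of Theorem 3.2.** Suppose that all lists and estimates are correct. Applying Lemma 5.1 at most $k$ times gives a recorded set $K$ of size $k$ with $D(K)\ge D(B^\circ)-5k\eta\Lambda$. The final selection loses at most $\eta\tau$. The output $B$ therefore satisfies
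$$F(B)-F(B^\circ)\le6k\eta\Lambda=\epsilon\max\{D(B^\circ),\tau\}.$$
By Lemma 5.2, it also satisfies
$$F(B)-F(B^\circ)\le4\eta\max\{F(B^\circ),\tau\}\le\epsilon\max\{F(B^\circ),\tau\}.$$
The smaller of the two bounds is the one claimed.

We next bound the cost. There are $2^k$ sequences of positive integers with sum at most $k$. A cluster has at most $\Delta^r$ extensions by $r$ elements, so each call creates at most $N(2\Delta)^k$ clusters. A call has at most $1+(k+1)\Delta^r\le(3k\Delta)^r$ children that add $r$ elements, so there are at most $(6k\Delta)^k$ calls.

The total number of lists and estimates is thus at most some $Q=N(k\Delta)^{O(k)}$. We give each fresh randomness and failure probability $\delta/Q$. By Lemma 4.3, the total cost is
$$(kL/\gamma\epsilon)^{O(k)}(N/\tau)^{O(1)}\log(1/\delta).$$
Finally, for every fixed positive integer $c$, we have $L^{ck}\le(ck)!\,e^L\le(ck)^{ck}e^2/\tau$. This absorbs the factor $L^{O(k)}$. ∎

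**Proof of Theorem 5.3.** Let $U$ be the set of non-seed nodes with in-degree at least two, and let $P$ be the set of captive nodes. Every node of $U$ has resistance at least $1/4$.

Consider a blocker $v\notin U\cup P$. If it is unreachable from $S$ in $G$, discard it. Otherwise, follow unique in-neighbors backward until reaching a node of $U\cup P$. That node lies on every path from $S$ to $v$, so it can replace $v$ without increasing the spread. We may thus assume $B^*\subseteq U\cup P$.

*Part 1.* Lower the probability of each edge entering $P$ to $1-\epsilon/4$, and let $\sigma'$ be the new residual spread. A shortest live path from $S$ to an active node uses at most one of these edges. Hence, for every $B$,
$$(1-\epsilon/4)\,\sigma(B)\le\sigma'(B)\le\sigma(B).$$
Apply Eq. (1) to the modified network with ground set $U\cup P$, resistance $\epsilon/4$ and accuracy $\epsilon/2$. The output satisfies
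$$\sigma(B)\le\frac{1+\epsilon/2}{1-\epsilon/4}\,\sigma(B^*)\le(1+\epsilon)\sigma(B^*).$$

*Part 2.* Captive nodes with no out-neighbor outside $S$ are interchangeable, since blocking one lowers the spread by exactly one. Up to this symmetry, there are at most $(k+1)(h+1)^k$ choices for $X=B^*\cap P$.

For each choice, delete $X$ and keep the remaining probabilities. Apply Eq. (1) with ground set $U$, resistance $1/4$, budget $k-|X|$ and accuracy $\epsilon/2$. No call is needed if the remaining budget or the remaining optimum is zero. The optimal decrease in the reduced instance is at most $\mathrm{OPT}$. For the correct $X$, the union of $X$ and the output is therefore $\epsilon/2$-optimal.

If $P=\emptyset$, there is only one choice. Otherwise $\min\{\mathrm{OPT},\sigma(B^*)\}\ge1$. We then select among the candidates using Monte Carlo estimates of $\sigma$ with additive error $\epsilon/4$, which loses at most $\epsilon/2$. ∎

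**Proof of Corollary 5.4.** For edge blocking, take $U=E$, and let $\psi$ keep each edge independently with probability $p(u,v)/(1-\gamma)$. Put $f(X)=\mathbb E[I_{\psi-X}(S)]/n$. Then $n\bar f(B)$ is the residual spread, which is at least one.

For seed selection, take $U=V$, and let $f(X)$ be the expected fraction of nodes left inactive by the seed set $X$.

In both cases, apply Theorem 3.2 with $\tau=n^{-c-1}$. ∎

**Proof of Theorem 6.1.** We use the following result [16]. Given a digraph $H$, four terminal pairs $(s_i,t_i)$ and a parameter $\ell$, it is W[1]-hard to decide whether deleting at most $\ell$ non-terminal vertices destroys all paths from $s_i$ to $t_i$, for every $i$. We may assume that $\ell\ge1$ and that some pair is initially connected. Call an edge *sure* if its probability is one. For now, only non-terminal vertices in copies of $H$ may be blocked.

*The gadget.* Take a copy of $H$ with sure edges. Add new nodes $s_i',t_i'$ and sure edges $s_i'\to s_i$, $t_i\to t_i'$, and $s_i'\to t_j'$ for $i\ne j$. Join an input node to every $s_i'$, and every $t_j'$ to an output node, by edges of probability $1/2$.

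Let $I$ and $J$ index the live input and output edges. The input reaches the output exactly when $I$ and $J$ are nonempty, except when $I=J=\{i\}$ and pair $i$ is cut. If $c$ pairs are cut, this has probability $(225-c)/256$. Put $\alpha=221/256$ and $\lambda=222/221$. The probability is $\alpha$ when all four pairs are cut, and at least $\alpha\lambda$ otherwise.

*Amplification.* Fix a small rational $\zeta>0$. Let $r$ be the least multiple of $\ell+1$ with $\lambda^{r/(\ell+1)}\ge2/\zeta^2$. Since $\alpha\lambda<1$, we have $\alpha^r\le\zeta$. Put $b=\lfloor\zeta/\alpha^r\rfloor$, so that $\zeta/2\le b\alpha^r\le\zeta$.

Join a seed $z_0$ to a node $z_1$ by $b$ parallel chains, each consisting of $r$ gadgets in series. Set $k=br\ell$. Let $\pi(B)$ be the probability that $z_1$ is reached after blocking $B$.

In a yes-instance, block a solution in every gadget. Then $\pi(B)\le b\alpha^r\le\zeta$.

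In a no-instance, cutting all four pairs of a gadget takes at least $\ell+1$ blockers. Any $k$ blockers therefore leave an uncut pair in at least $br/(\ell+1)$ gadgets. By the AM–GM inequality, the transmission probabilities of the chains sum to at least
$$b\alpha^r\lambda^{r/(\ell+1)}\ge1/\zeta.$$
The chains are independent, so $\pi(B)\ge1-e^{-1/\zeta}\ge1-\zeta$. The same argument gives $\pi(\emptyset)\ge1-\zeta$ in both cases.

*Allowing all non-seed nodes to be blocked.* There are $Y=8br$ edges of probability $1/2$. Put $Q=\lceil(k+1)Y/\zeta\rceil$, and make the following replacements.

- Each node that could not be blocked becomes $Q$ copies, joined to one another by sure edges in both directions. The copies of $z_0$ are the seeds.
- Each sure edge becomes sure edges between all copies of its endpoints.
- Each edge of probability $1/2$ becomes a matching of $Q$ edges with a rational probability $p$ satisfying $1/2-1/Q\le1-(1-p)^Q\le1/2$. In particular, $p\le1/Q$.

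Fix any set $B$ of at most $k$ blockers, and evaluate $\pi$ on those that are non-terminal vertices of copies of $H$. Except with probability $kY/Q$, no live matching edge touches a blocker. In that event, because $Q>k$, each group of copies behaves as one unblocked node and each matching behaves as one edge. Changing the success probabilities of the matchings to $1/2$ costs at most $Y/Q$. Hence the copies of $z_1$ are reached with probability within $\zeta$ of $\pi(B)$.

Let $n_0$ be the current number of nodes. Add $M=\lceil(n_0+k)/\zeta\rceil$ new nodes, each with sure edges from all copies of $z_1$. Then $|\sigma(B)/M-\pi(B)|\le2\zeta$ for every feasible $B$, and
$$(1-3\zeta)M\le\sigma(\emptyset)\le(1+\zeta)M.$$
In a yes-instance, $\sigma(B^*)\le3\zeta M$ and $\mathrm{OPT}\ge(1-6\zeta)M$. In a no-instance, $\sigma(B^*)\ge(1-3\zeta)M$ and $\mathrm{OPT}\le4\zeta M$.

The budget and the blow-up in size depend only on $\ell$ and $\zeta$, so this is a parameterized reduction. Taking $\zeta\le\beta/8$ proves the first claim.

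For the second claim, take $\zeta$ small in terms of the assumed ratio. A constant-factor solution for either objective then has $\pi(B)<1-\zeta$ exactly in the yes-case. We can compute $\pi(B)$ by counting the cut pairs in each gadget. ∎

**Proof of Theorem 6.2.** In this proof, $H$ is an undirected graph with $N$ vertices.

*NP-hardness.* For some $c>0$, it is NP-hard to distinguish graphs of maximum degree three that have a vertex cover of size $k$ from those in which every cover has size at least $k+cN$ [6]. Orient $H$ arbitrarily, add a seed pointing to every vertex, and give all edges probability $1/2$. This network is $1/16$-resistant.

An unblocked vertex with no unblocked in-neighbor in $H$ is active with probability $1/2$. Any other unblocked vertex is active with probability at least $5/8$. If there are $j$ vertices of the latter kind and $|B|\le k$, then
$$\sigma(B)\ge1+(N-k)/2+j/8,$$
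and adding these $j$ vertices to $B$ gives a vertex cover. A cover of size $k$ has spread $1+(N-k)/2\le2N$. If one exists and $\epsilon<c/16$, an $\epsilon$-optimal set therefore has $j<cN$. This distinguishes the two cases.

For the remaining claims, we use that under ETH, $k$-Clique has no algorithm with running time $u(k)N^{o(k)}$ [4]. Assume $3\le k\le N$ and that $N$ is large.

*Parts 1 and 2.* Attach pendant vertices to $H$ until every original vertex has degree $N$. Create a seed pointing to a node $x_v$ for each vertex $v$. For each edge $vw$, create a node with in-neighbors $x_v$ and $x_w$. Give all edges probability $1-\theta$, where $\theta\in\{1/2,1/N\}$. The network is $\theta^2$-resistant and has $O(N^2)$ nodes.

Put $q=(1-\theta)^2$. The node for $vw$ is active with probability $2q-q^2$, $q$ or $0$ when zero, one or both of $x_v,x_w$ are blocked. Blocking the nodes of $j$ original vertices that span $e_H$ edges therefore decreases the spread by
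$$j\omega+q^2e_H,\qquad\text{where }\omega=1-\theta+q(1-q)N\ge2.$$
Each other blocker adds at most two. Consequently, if $H$ has a $k$-clique, then $\mathrm{OPT}=k\omega+q^2\binom k2$, and every feasible set of value greater than $\mathrm{OPT}-q^2$ identifies a $k$-clique. An accuracy $\epsilon\le q^2/(k\omega+k^2)$ suffices to find one.

For $\theta=1/2$, we can take $\gamma=1/4$ and $\epsilon=1/(32kN)$, which proves Part 1. For $\theta=1/N$, we have $\omega\le3$ and $q^2\ge1/2$. We can then take $\gamma=N^{-2}$ and $\epsilon=1/(4k^2)$, which proves Part 2.

*Part 3.* Put $d=N^3$ and $W=d^8$. Create a seed and a captive node $x_v$ for every vertex of $H$, so that $h\le N$. For every edge $vw$, create $d$ layers of $W$ nodes, followed by a last layer of $W^2$ nodes. Each node of the first layer has in-neighbors $x_v,x_w$. Each later node has the entire preceding layer as its in-neighbors. Use WC probabilities.

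Fix at most $k$ blockers and one edge $vw$. Let $y_t$ be the active fraction of its layer $t$. Put $\varphi(y)=1-e^{-y}$. Define $a_1=3/4$, $1/2$ or $0$ when zero, one or both of $x_v,x_w$ are blocked, and let $a_{t+1}=\varphi(a_t)$.

Given layer $t$, the unblocked nodes of the next layer are independently active with probability
$$1-(1-1/W)^{Wy_t}=\varphi(y_t)+O(1/W).$$
In each layer, the conditional standard deviation of the active fraction is at most $W^{-1/2}$, and blockers change the fraction by at most $k/W$. Since $\varphi$ is 1-Lipschitz,
$$\mathbb E|y_{d+1}-a_{d+1}|=O(dk/\sqrt W)=O(d^{-2}).$$

On $(0,1]$, the function $1/\varphi(y)-1/y$ has positive derivative $y^{-2}-(2\sinh(y/2))^{-2}$ and takes values in $[1/2,1]$. Both nonzero sequences therefore satisfy $d/2\le1/a_{d+1}\le d+2$. They keep their order, and the difference of their reciprocals starts at $2/3$ and never increases. Their final values thus differ by $O(d^{-2})$.

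Let $a\ge1/(d+2)$ be the final value when neither endpoint is blocked. Let $e_H(B)$ count the edges of $H$ with both endpoints blocked. The nodes outside the last layers number $O(N^2dW)$. Summing over the edges of $H$ gives
$$D_S(B)=W^2\bigl(a\,e_H(B)\pm O(N^2/d^2)\bigr)=aW^2\bigl(e_H(B)\pm O(1/N)\bigr).$$
If $H$ has a $k$-clique, every $(1-k^{-2})$-approximate solution therefore has $e_H(B)>\binom k2-1$ and identifies a clique. The network has size $N^{O(1)}$, which proves Part 3. ∎
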